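\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\a{\mathbf{a}} \def\b{\mathbf{b}} \def\u{\mathbf{u}} \def\v{\mathbf{v}}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\cc{\mathbf{c}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\G{\mathbf{G}} \def\I{\mathbf{I}}
\def\LL{\mathbf{L}} \def\PP{\mathbf{P}} \def\Q{\mathbf{Q}} \def\W{\mathbf{W}}
\def\V{\mathbf{V}} \def\Y{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
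\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Draw}{\textnormal{\textsc{Draw}}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}

\title{Exact Importance Sampling for Robust Regression\\ in Input-Sparsity Time and Nearly Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahabadi, Woodruff, and Zhou showed that one pass over an $n\times d$ regression problem suffices for $T$ steps of stochastic gradient descent (SGD) in which gradients are sampled, up to a constant factor, in proportion to their norms. Their algorithm uses $\tO(nd^2+Td^2)$ pre-processing time, at least $d^2$ time per step, and $\tO(Td^2)$ space. We give a one-pass algorithm with $\tO(\nnz(\A)+d^\omega)$ pre-processing time and $\tO(d)$ time per step, within the same space. A step therefore costs the same as with uniform sampling, up to logarithmic factors. The samples follow the optimal distribution up to inverse polynomial total variation error, and the second moment of the gradient estimate is within $1+\eps$ of optimal. The loss may be chosen after the pass from a class that includes the Huber loss and the $L_p$ losses for $1\le p\le3$. We also prove that $\tilde\Omega(Td^2)$ bits are needed to answer $T$ such gradient queries for every loss whose derivative is continuous and piecewise linear but not linear.
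\end{abstract}

\section{Introduction}
Let $\A\in\R^{n\times d}$ have rows $\a_1,\ldots,\a_n$, and let $\b\in\R^n$ be a vector of labels. Regression with a measure function $M$ is the problem
\[\min_{\x\in\R^d}F(\x):=\frac1n\sum_{i=1}^nf_i(\x),\qquad f_i(\x):=M(r_i(\x)),\qquad r_i(\x):=\langle\a_i,\x\rangle-b_i.\]
We write $\psi=M'$, so that $\nabla f_i(\x)=\psi(r_i(\x))\,\a_i$. The main example is the Huber loss \cite{Hub64}, for which $\psi(r)$ is $r/\tau$ clipped to $[-1,1]$. It treats small residuals as least squares does and limits the influence of large ones.

A step of SGD \cite{RM51} draws an index $i$ with some probability $p_i$ and moves against the unbiased estimate $\v=\nabla f_i(\x)/(np_i)$ of $\nabla F(\x)$. Define the \emph{mass} of a row and the total mass by
\[m_i(\x):=\|\nabla f_i(\x)\|_2,\qquad Z(\x):=\sum_{i=1}^nm_i(\x).\]
By Cauchy--Schwarz, the second moment $\E\|\v\|_2^2$ is smallest under \emph{importance sampling}, $p_i=m_i(\x)/Z(\x)$; see, e.g., \cite{ZZ15}. The second moment and the variance are then
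\[S_\opt(\x):=Z(\x)^2/n^2,\qquad\sigma^2_\opt(\x):=S_\opt(\x)-\|\nabla F(\x)\|_2^2.\]
The optimal distribution changes with $\x$, and computing it is as expensive as computing the full gradient. No fixed distribution can replace it.

\begin{example}\label{ex:static}
Take the Huber loss and $\b=0$, and let the rows be copies of $d$ orthonormal vectors. Any fixed distribution gives total probability at most $1/d$ to the copies of one of these vectors. When $\x$ is that vector, its second moment is at least $d\cdot S_\opt(\x)$.
\end{example}

Mahabadi, Woodruff, and Zhou \cite[Theorem 1.1]{MWZ22} approximate the optimal distribution within a constant factor for $T$ steps, after a single pass over the rows, when $\psi$ is continuous and piecewise linear. To our knowledge theirs is the best result for this problem. Their sketches are sums of the matrices $\a_i\a_i^\top$, so each arriving row and each step costs at least $d^2$ operations on dense data. A step with uniform sampling costs $O(d)$. This factor of $d$ is as large as the entire gain in Example~\ref{ex:static}.

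We remove this factor and make the sampling exact. Our condition on the loss is that $|\psi|$ is roughly nondecreasing in $|r|$ and grows at most quadratically.

\begin{definition}
Fix a constant $\kappa\ge1$. A function $\psi:\R\to\R$ is \emph{admissible} if $\psi(0)=0$ and
\[|\psi(r')|\ge\kappa^{-1}\min\{1,(r'/r)^2\}\,|\psi(r)|\qquad\text{for all }r'\text{ and all }r\ne0.\]
\end{definition}

Below, $\omega$ is the matrix multiplication exponent, inputs and queries have logarithmically many bits per entry, and $N\ge ndT/\eps$ is the size parameter defined in Section~\ref{sec:prelim}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $\psi$ be admissible, let $\eps\in(0,1]$, and let $c$ be any constant. There is an algorithm that makes one pass over the rows $(\a_i,b_i)$ and then answers $T$ adaptively chosen queries $\x_t$, each with an index $i_t$ and a vector $\v_t$. The whole interaction is within total variation distance $N^{-c}$ of one in which, conditioned on $\x_t$ and the past,
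\[\Pr[i_t=i]=\frac{m_i(\x_t)}{Z(\x_t)},\qquad\E[\v_t]=\nabla F(\x_t),\qquad\E\|\v_t\|_2^2\le(1+\eps)\,S_\opt(\x_t),\]
with answer $(\bot,0)$ if $Z(\x_t)=0$. The algorithm uses $\tO(\nnz(\A)+d^\omega)$ pre-processing time, $\tO(d/\eps)$ time per query, and $\tO(Tdd_0/\eps+d^2)$ words of space, where $d_0\le d$ is the largest number of nonzero entries in a row.
\end{restatable}

Taking the queries to be the iterates, $T$ steps of SGD cost $\tO(\nnz(\A)+d^\omega+Td)$ time in total for constant $\eps$. When $T\ge d^{\omega-2}$, the term $d^\omega$ can be dropped within space $\tO(Td^2)$. What remains is the time to read the input and write down the iterates. Table~\ref{tab} compares the two results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \cite{MWZ22} & This paper ($\eps$ constant)\\
\midrule
Pre-processing time & $\tO(nd^2+Td^2)$ & $\tO(\nnz(\A)+d^\omega)$\\
Time per step & at least $d^2$ & $\tO(d)$\\
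Sampling probabilities & within a constant factor & exact up to $N^{-c}$\\
Second moment & $O(1)\cdot S_\opt$ & $(1+\eps)\,S_\opt$\\
Space & $\tO(Td^2)$ & $\tO(Tdd_0+d^2)$\\
Space lower bound (dense rows) & none & $\tilde\Omega(Td^2)$\\
\bottomrule
\end{tabular}
\caption{One-pass importance sampling for $T$ steps of SGD, e.g., for the Huber loss.}\label{tab}
\end{table}

Our second result shows that the space bound cannot be improved for dense rows. Let $\mathcal P$ consist of the nonzero functions $\psi$ that are odd, continuous, nonnegative on $(0,\infty)$, and piecewise linear with finitely many breakpoints, all rational. This is the class of derivatives in \cite{MWZ22}, with a finite list of breakpoints. Call a one-pass algorithm a \emph{$(T,C)$-oracle} if, whenever a fixed $\x$ is queried $T$ times after the pass, its answers are within total variation distance $1/10$ of a sequence with
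\[\E[\v_t\mid\v_1,\ldots,\v_{t-1}]=\nabla F(\x),\qquad\E[\|\v_t\|_2^2\mid\v_1,\ldots,\v_{t-1}]\le C\cdot S_\opt(\x).\]
An oracle need not sample rows, and its running time is unrestricted.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Fix $C\ge1$ and a function $\psi\in\mathcal P$ that is not linear.
\begin{enumerate}
\item[(a)] For all sufficiently large $T$ and all $d\ge2\log_2T$, a $(T,C)$-oracle needs $\Omega(Td^2/\log^6T)$ bits, even on streams of at most $Td$ rows.
\item[(b)] If $\psi(r)=0$ for some $r>0$, then a $(T,C)$-oracle needs $\Omega(d^3)$ bits already for $T=\lceil3C\rceil$.
\item[(c)] An oracle whose answers have variance at most $C\sigma^2_\opt(\x)$ needs $\Omega(n)$ bits already for $d=T=1$.
\end{enumerate}
\end{restatable}

Every $\psi\in\mathcal P$ without a positive zero is admissible (Section~\ref{sec:apps}). The two theorems therefore determine for which $\psi\in\mathcal P$ there is an oracle with space $\tO(Td^2)$, and show that this space is nearly optimal unless $\psi$ is linear. For linear $\psi$, storing $\A^\top\A$ and $\A^\top\b$ gives exact gradients.

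Parts (b) and (c) explain two differences between our statement and that of \cite{MWZ22}, which allows positive zeros and is worded in terms of variance. Neither is possible when the query point is given after the pass, as it is for their sketch and for ours. Sampling within a constant factor of the optimal probabilities controls the second moment, and Table~\ref{tab} reads their theorem in that sense. In terms of variance, Theorem~\ref{thm:main} gives the bound $(1+\eps)\sigma_\opt^2(\x_t)+\eps\|\nabla F(\x_t)\|_2^2$. We do not claim a lower bound for algorithms tailored to a starting point and step sizes known before the pass.

\subsection{Our Techniques}
From \cite{MWZ22} we keep two ideas: grouping rows into classes by norm, and storing the rows of sensitivity about $1/T$ or more explicitly. We never form the matrices $\a_i\a_i^\top$.

\paragraph{An exact $G$-sampler.}
Following \cite{MWZ22}, a $G$-sampler is a structure that receives $\x$ and samples a row in proportion to the norm of its gradient. We first build one for a list of rows held in memory. We allow item $i$ of the list to have any weight $w_i>0$, and set $m_i=w_i|\psi(r_i)|$ and $Z=\sum_im_i$. Gradient norms are the case $w_i=\|\a_i\|_2$. An \emph{ideal draw} is a pair $(i,E)$ in which $i$ has distribution $m_i/Z$ and $E$ is an independent exponential variable of rate $Z$. If $Z=0$, it is $(\bot,\infty)$.

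\begin{restatable}{theorem}{thmsampler}\label{thm:sampler}
Consider a list of at most $\poly(N)$ nonzero items $(\a_i,b_i)$, with $\mathsf{nz}$ nonzero entries in total and weights in $[1/\poly(N),\poly(N)]$. In $\tO(\mathsf{nz})$ time and space one can build a structure with an operation $\Draw(\x,\psi)$, for admissible $\psi$, that takes $\tO(d)$ time. For any constant $c$, any interaction with at most $\poly(N)$ adaptive calls is within total variation distance $N^{-c}$ of one in which every call returns a fresh ideal draw.
\end{restatable}

For squared residuals, van den Brand et al.\ \cite[Lemma B.3]{BLL21} sample by descending a binary tree of Johnson--Lindenstrauss sketches and then applying a rejection step. Since the output distribution does not depend on the sketches, they can be reused for adaptive queries. This argument appears in \cite[Appendix A]{JKZ26} and \cite[Lemma 6.1]{SZ26}, and we use it too. For other losses, a descent from the root fails, because a few huge residuals attract almost all of the probability. We place the rows at random leaves and start the descent from a random node at a random depth, which is a form of the subsampling of \cite{IW05}. A row with a $1/\nu$ fraction of the mass is likely to dominate its subtree at depth about $\log\nu$. Hence one proposal distribution serves every admissible loss. For a fixed frequency vector, with no query $\x$, exact samplers for general weight functions were given in \cite{JWZ22,PW24,WXZ25}.

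\paragraph{Sensitivities in input-sparsity time.}
To decide which rows to keep, we need upper bounds $s_i$ on the sensitivities $\sup_\x m_i(\x)/Z(\x)$. Musco, Musco, Woodruff, and Yasuda \cite{MMWY22} obtain bounds of total size $\tO(d)$ offline, by hashing rows and computing leverage scores. We combine their reduction with the online threshold rule of \cite{WY22} and the determinant argument of \cite{CMP16}. This requires the scores $\z^\top\Q^{-1}\z$ for a matrix $\Q$ that receives $\tO(d)$ rank-one updates, and direct inverse maintenance would cost $\tO(d^3)$. We reach $\tO(d^\omega)$ with a chain of sketches of geometrically decreasing dimension, each computed from the previous one. They are rebuilt on a binary counter schedule, as in \cite{BS80}.

\paragraph{Exact samples from discarded data.}
Sampling exactly from a reweighted subset of the rows does not sample exactly from the input, because the total mass of the subset is random. We avoid normalizing altogether. Suppose that row $i$ has a clock that rings at rate $m_i(\x)$. The first clock to ring is an exact sample. For each step we store a Poisson number of copies of each row, with mean proportional to $s_i$. We show that these copies suffice to simulate all $n$ clocks exactly until the $k$-th ring, with high probability. The time of that ring gives an unbiased estimate of $Z$ through the gamma estimator of M.~Huber \cite{Hub17}.

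\paragraph{Lower bounds.}
Li, Wang, and Woodruff \cite{LWW21} use Fourier analysis on a small hypercube and a block-diagonal construction to show that estimating the \emph{value} of such a loss to relative error $T^{-1/2}$ takes $\tilde\Omega(Td)$ bits. We use the same layout and append $\Omega(d)$ random signs to each row. The signs do not affect the residuals, but they appear in the gradient. Second differences at a breakpoint of $\psi$ reveal their Hadamard transform.

\subsection{Applications}\label{sec:apps}
If $|\psi|$ is even, vanishes at $0$, and is nondecreasing on $(0,\infty)$, and $|\psi(r)|/r^2$ is nonincreasing there, then $\psi$ is admissible with $\kappa=1$. Changing $|\psi|$ by bounded factors only changes $\kappa$.

\paragraph{$L_p$ and quantile regression.}
The criterion holds for $M(r)=|r|^p$ with $1\le p\le3$, where for $p=1$ we use the subgradient $0$ at $0$. For $p\notin\{1,2\}$ the derivative is not piecewise linear. For a quantile loss, $|\psi|$ is within a constant factor of that of the $L_1$ loss.

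\paragraph{Huber and related estimators.}
The criterion also holds for the Huber, Fair, $L_1$-$L_2$, and log-cosh losses. Our pre-processing depends on $\psi$ only through $\kappa$. The loss can therefore change from step to step, for instance to tune the Huber threshold during the run.

\paragraph{Piecewise linear derivatives.}
Suppose $\psi\in\mathcal P$ has no positive zero. It has positive slope at $0$, and its last piece is a positive constant or has positive slope. On $(0,\infty)$ it is thus within constant factors of $\min\{r,1\}$ or of $r$, so it is admissible.

\paragraph{Regularized regression.}
A subgradient of the ridge, Lasso, or group Lasso penalty can be computed in $O(d)$ time. Adding it to $\v_t$ does not change the variance.

\paragraph{Second-order methods.}
Appendix~\ref{sec:hess} gives the same bounds for sampling Hessians of losses with up to quartic growth.

\subsection{Preliminaries}\label{sec:prelim}
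The stream is fixed in advance, its length is known, and rows are given as lists of nonzero entries. Rows with $\a_i=0$ have no gradient and are ignored. The entries of $\A$, $\b$, and all queries lie on the \emph{grid} of multiples of $1/U$ in $[-U,U]$, for an integer $U$. In particular, SGD iterates are kept at this precision. We put $N=2ndTU/\eps$, and $\tO(\cdot)$ hides powers of $\log N$. \emph{With high probability} means with probability $1-N^{-c}$, where $c$ can be made any constant by adjusting the other constants.

Arithmetic on real words, elementary functions, evaluation of $\psi$, and draws from the uniform, exponential, and Poisson distributions have unit cost. The state of our algorithm during the pass and between queries is a function of stored rows and discrete random choices. Our space bounds therefore also hold in bits when, as in Theorem~\ref{thm:lower}, computation is free. We let $\omega\ge2$ be a constant such that $d\times d$ matrices can be multiplied, and hence positive definite ones inverted, in $\tO(d^\omega)$ time.

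We write $\y=(\x,-1)$ for a query $\x$, and omit $\x$ from $r_i$, $m_i$, and $Z$ when it is clear. A \emph{sign matrix} with $k$ rows has independent uniform entries in $\{\pm1/\sqrt k\}$. Besides Chernoff bounds and the marking and thinning properties of Poisson processes \cite{Kin93}, our algorithms use the following standard result.

\begin{theorem}[see \cite{CW09,Woo14}]\label{thm:jl}
Let $\eta,\delta\in(0,1/2)$, and fix a subspace of dimension at most $D$. A sign matrix $\G$ with $O(\eta^{-2}(D+\log(1/\delta)))$ rows satisfies $\|\G\u\|_2^2=(1\pm\eta)\|\u\|_2^2$ for all $\u$ in the subspace, with probability at least $1-\delta$.
\end{theorem}

\section{Exact \texorpdfstring{$G$}{G}-Sampler Algorithm}\label{sec:sampler}
This section proves Theorem~\ref{thm:sampler}. Section~\ref{sec:proposal} builds a proposal distribution that dominates the target up to logarithmic factors, and Section~\ref{sec:draw} corrects it.

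Two items belong to the same \emph{class} if they have the same value of $\lfloor\log_2w_i\rfloor$. There are $J=O(\log N)$ nonempty classes. When $r_i(\x)\ne0$, define
\[\nu_i(\x):=\sum_{j\text{ in the class of }i}\min\{1,r_j^2/r_i^2\}\ \ge1.\]
This quantity does not depend on the loss. The next lemma is our only use of the growth condition on $\psi$.

\begin{lemma}\label{lem:nu}
If $\psi$ is admissible and $r_i\ne0$, then $m_i\le2\kappa Z/\nu_i$.
\end{lemma}
\begin{proof}
Each $j$ in the class of $i$ has $w_j\ge w_i/2$, so $m_j\ge\frac{1}{2\kappa}\min\{1,r_j^2/r_i^2\}\,m_i$. Sum over $j$.
\end{proof}

\subsection{Proposal Distribution}\label{sec:proposal}
Let $h\ge1$ be the least integer such that $2^h$ is at least the length of the list. For each class, build $R=O(\log N)$ independent complete binary trees of depth $h$. In each tree, assign the items of the class to leaves by a uniformly random injection, and draw a sign matrix with $O(h^2\log N)$ rows and a column $\mathbf g_i$ for each item. A node $v$ stores the nonzero columns of
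\[\Y_v:=\sum_{i\text{ below }v}\mathbf g_i\,(\a_i,b_i)^\top.\]
An item contributes to $h+1$ nodes per tree, so all of this takes $\tO(\mathsf{nz})$ time and space. Given $\x$, any one value $e_v:=\|\Y_v\y\|_2^2$ can be computed in $\tO(d)$ time.

A \emph{proposal} is generated as follows. Choose uniformly a class, one of its trees, a depth $\ell\in\{0,\ldots,h\}$, and a node at that depth. From this node, repeatedly move to a child $v$ with probability proportional to $e_v$, and output the item at the leaf reached. Output $\bot$ if that leaf is empty or if, along the way, both children have value zero.

Let $q_i$ be the probability of proposing $i$, given the trees and $\x$. It is a sum of $R(h+1)$ explicit products, which involve only the ancestors of $i$ and their siblings. So we can generate a proposal, or compute a given $q_i$ exactly, in $\tO(d)$ time.

Put $\Lambda:=32\kappa JR(h+1)=O(\log^3N)$. Call the trees \emph{good for $\x$} if $m_i\le\Lambda Zq_i$ for all items $i$ and all admissible $\psi$.

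\begin{lemma}\label{lem:good}
For each fixed $\x$, the trees are good for $\x$ with high probability.
\end{lemma}
\begin{proof}
Let $W_v=\sum_{j\text{ below }v}r_j^2$ and $\eta=1/(4h)$. By Theorem~\ref{thm:jl} and a union bound, with high probability $e_v=(1\pm\eta)W_v$ at all nodes. In that case a move from a node $v$ with $W_v>0$ to its child $v'$ has probability at least $(1-2\eta)W_{v'}/W_v$. Hence a descent from $v$ reaches an item $i$ below it with probability at least
\begin{equation}\label{eq:descent}
(1-2\eta)^h\,\frac{r_i^2}{W_v}\ge\frac{r_i^2}{2W_v}.
\end{equation}

Items with $r_i=0$ have mass zero, so fix $i$ with $r_i\ne0$. Let $\ell=\min\{h,\lceil\log_2(2\nu_i)\rceil\}$, so that $2^\ell<4\nu_i$. In a given tree of the class, let $v$ be the ancestor of $i$ at depth $\ell$. We claim that $W_v<2r_i^2$ with probability at least $1/2$. If $\ell=h$, then $W_v=r_i^2$. Otherwise, every other item of the class lies below $v$ with probability at most $2^{-\ell}$, so
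\[\E\sum_{j\ne i\text{ below }v}\min\{1,r_j^2/r_i^2\}\le2^{-\ell}\nu_i\le\frac12.\]
With probability at least $1/2$ the sum is less than $1$. Then none of its terms is truncated, which gives $W_v<2r_i^2$.

With high probability, every such $i$ has $W_v<2r_i^2$ in at least one of its $R$ trees. Counting only the proposals that start at this node, \eqref{eq:descent} gives
\[q_i\ge\frac1{JR(h+1)}\cdot\frac1{4\nu_i}\cdot\frac14=\frac{2\kappa}{\Lambda\nu_i}.\]
Lemma~\ref{lem:nu} finishes the proof.
\end{proof}

\subsection{Sampling Algorithm}\label{sec:draw}
Algorithm~\ref{alg:draw} first estimates $Z$ within a factor of two and then thins a Poisson process of proposals. The estimate affects the running time but not the distribution of the output.

\begin{algorithm}[ht]
\caption{$\Draw(\x,\psi)$}\label{alg:draw}
\begin{algorithmic}[1]
\State Let $\widetilde Z$ be the average of $m_i/q_i$ over $O(\Lambda\log N)$ proposals $i$, counting $\bot$ as $0$.
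\If{$\widetilde Z=0$} \Return $(\bot,\infty)$ \EndIf
\State $\mu\gets2\Lambda\widetilde Z$, \ $E\gets0$
\For{$O(\Lambda\log N)$ rounds}
\State Add an exponential variable of rate $\mu$ to $E$, and generate a proposal $i$.
\State If $i\ne\bot$, then with probability $\min\{1,m_i/(\mu q_i)\}$, \Return $(i,E)$.
\EndFor
\State \Return $(\bot,\infty)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:draw}
Fix trees that are good for $\x$. For any constant $c$ and suitable constants in Algorithm~\ref{alg:draw}, its output is within total variation distance $N^{-c}$ of an ideal draw.
\end{lemma}
\begin{proof}
If $Z=0$, the output is $(\bot,\infty)$. Otherwise the terms averaged in the first line are independent, lie in $[0,\Lambda Z]$, and have mean $Z$. So $\widetilde Z\in[Z/2,2Z]$ with high probability. Condition on any such value. Then $\Lambda Z\le\mu\le4\Lambda Z$, so $m_i\le\mu q_i$, and a round accepts item $i$ with probability exactly $m_i/\mu$.

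If the rounds continued forever, the acceptance times of the items would be independent Poisson processes with rates $m_i$. The first acceptance would then be an ideal draw. Each round accepts with probability $Z/\mu\ge1/(4\Lambda)$, so with high probability the first acceptance occurs within the allowed rounds.
\end{proof}

\thmsampler*
\begin{proof}
The time and space bounds follow from the construction. Fix the caller's own randomness, and consider the \emph{ideal run}, in which all calls receive ideal draws. Its queries are independent of the trees. By Lemma~\ref{lem:good} and a union bound, with high probability the trees are good for all of them.

Given the trees, couple the real run to the ideal run one call at a time. While the histories agree, both runs make the same call. If the trees are good for its query, Lemma~\ref{lem:draw} lets us make the answers equal with high probability. The runs can therefore separate only if the trees are not good for some query of the ideal run, or if one of these $\poly(N)$ couplings fails.
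\end{proof}

\section{SGD Algorithm and Analysis}\label{sec:sgd}
We now return to the stream, where $w_i=\|\a_i\|_2$ and where $Z$ and $\nu_i$ refer to all $n$ rows. We first compute sensitivity bounds, and then use them to choose the lists given to the sampler.

\subsection{Online Sensitivities}

\begin{lemma}\label{lem:scores}
Fix vectors $\z_1,\ldots,\z_n\in\R^D$, not known to the algorithm in advance, and an integer $H\ge1$ with $D\le2^H\le\poly(N)$. There is a structure that supports fewer than $2^H$ adaptively chosen insertions of these vectors, in total time $\tO(2^{\omega H})$ and space $\tO(4^H)$. Given any $\z_i$, it estimates
\[\z_i^\top\Q^{-1}\z_i,\qquad\text{where }\Q=\I+\sum_{j\text{ inserted}}\z_j\z_j^\top,\]
in time $\tO(\nnz(\z_i))$. With high probability all estimates are within a factor of $2$.
\end{lemma}
\begin{proof}
Let $\eta=1/(4H)$, and let $\Q_t$ be the matrix after $t$ insertions. For the current count $t$, put $t_h=2^h\lfloor t/2^h\rfloor$, so that $t_H=0$ and $t_0=t$. For $h<H$, let the columns of $\B_h$ be the vectors inserted at times $t_{h+1}+1,\ldots,t_h$. There are $0$ or $2^h$ of them, and $\Q_{t_h}=\Q_{t_{h+1}}+\B_h\B_h^\top$.

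We store the inserted vectors and matrices $\PP_H,\ldots,\PP_0$ with $D$ columns. Set $\PP_H=\I$. For $h<H$, set
\[\LL=\PP_{h+1}\B_h,\qquad\W=\begin{bmatrix}\I\\ \LL^\top\end{bmatrix}(\I+\LL\LL^\top)^{-1},\qquad\PP_h=\G\W\PP_{h+1},\]
where $\G$ is a sign matrix with $O(2^h\eta^{-2}\log N)$ rows. Note that $\W^\top\W=(\I+\LL\LL^\top)^{-1}$. At $t=0$ and after each insertion, we rebuild every $\PP_h$ with $h<H$ and $2^h\mid t$, in decreasing order of $h$ and with a fresh $\G$. The estimate is $\|\PP_0\z_i\|_2^2$. It takes $\tO(\nnz(\z_i))$ time because $\PP_0$ has $\tO(1)$ rows.

\emph{Accuracy.} Let $\mathcal U_h$ be the union of the spans of all sets of at most $2^h$ of the vectors $\z_i$. It is a fixed union of at most $n^{2^h}$ subspaces of dimension at most $2^h$. At a rebuild, $\G$ is independent of $\W\PP_{h+1}$. Apply Theorem~\ref{thm:jl} with $\delta=N^{-\Theta(2^h)}$ and take a union bound over subspaces and rebuilds. With high probability, at all times,
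\begin{equation}\label{eq:embed}
\|\PP_h\u\|_2^2=(1\pm\eta)\|\W\PP_{h+1}\u\|_2^2\qquad\text{for all }\u\in\mathcal U_h.
\end{equation}
This event covers every possible choice of later insertions, so adaptivity does not matter.

We show by downward induction on $h$ that
\begin{equation}\label{eq:inv}
\|\PP_h\u\|_2^2=(1\pm\eta)^{H-h}\,\u^\top\Q_{t_h}^{-1}\u\qquad\text{for all }\u\in\mathcal U_h.
\end{equation}
The case $h=H$ is trivial. For $h<H$, minimizing the quadratics below and applying the Woodbury identity gives
\begin{align*}
\|\W\PP_{h+1}\u\|_2^2&=\min_\cc\ \|\PP_{h+1}(\u-\B_h\cc)\|_2^2+\|\cc\|_2^2,\\
\u^\top\Q_{t_h}^{-1}\u&=\min_\cc\ (\u-\B_h\cc)^\top\Q_{t_{h+1}}^{-1}(\u-\B_h\cc)+\|\cc\|_2^2.
\end{align*}
If $\u\in\mathcal U_h$, then $\u-\B_h\cc\in\mathcal U_{h+1}$ for every $\cc$. By induction the two objectives agree within $(1\pm\eta)^{H-h-1}$ at every $\cc$, and so do their minima. Together with \eqref{eq:embed}, this proves \eqref{eq:inv}. At $h=0$ the factor lies in $[1/2,2]$.

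\emph{Cost.} Each product or inverse in a rebuild of $\PP_h$ has all dimensions $\tO(2^h)$, except for at most one dimension equal to $D\le2^H$. Splitting that dimension into blocks gives time $\tO(2^{H-h}2^{\omega h})$. Level $h$ is built at most $2^{H-h}$ times, so the total is
\[\sum_{h<H}\tO\big(4^H2^{(\omega-2)h}\big)=\tO(2^{\omega H}).\]
All stored matrices have $\tO(4^H)$ entries.
\end{proof}

We apply the lemma to $\z_i:=(d+1)U^3\,(\a_i,b_i)$. A nonzero residual at a grid point has magnitude at least $U^{-2}$, and $\|\y\|_2^2\le(d+1)U^2$. Therefore
\begin{equation}\label{eq:scale}
\|\y\|_2^2\le\langle\z_i,\y\rangle^2\qquad\text{whenever }r_i(\x)\ne0.
\end{equation}

\begin{algorithm}[ht]
\caption{Online sensitivity bounds}\label{alg:sens}
\begin{algorithmic}[1]
\State Choose $2^H=\Theta(d\log N)$ with a sufficiently large constant.
\State For each class and each level $\ell\in\{0,\ldots,\lceil\log_2(2n)\rceil\}$, create $O(\log N)$ independent instances of Lemma~\ref{lem:scores}.
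\For{each arriving row $i$}
\For{each instance of the class of $i$, with level $\ell$ and matrix $\Q$}
\If{the estimate of $\z_i^\top\Q^{-1}\z_i$ is at least $1/4$}
\State \emph{Flag} $i$ at level $\ell$, and insert $\z_i$ into this instance with probability $2^{-\ell}$.
\EndIf
\EndFor
\State Output $s_i=\frac1n+8\kappa\max\{2^{-\ell}:i\text{ was flagged at level }\ell\}$, where $\max\emptyset=0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sens}
With high probability, Algorithm~\ref{alg:sens} uses $\tO(\nnz(\A)+d^\omega)$ time and $\tO(d^2)$ space, its outputs satisfy $\sum_is_i=O(d\log^4N)$, and $m_i(\x)\le s_iZ(\x)$ for all rows $i$, grid points $\x$, and admissible $\psi$.
\end{lemma}
\begin{proof}
There are $O(\log^3N)$ instances. With high probability, all their estimates are within a factor of $2$ for as long as they have fewer than $2^H$ insertions. We intersect each event below with this one.

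A flagged row has $\z_i^\top\Q^{-1}\z_i\ge1/8$, so inserting it multiplies $\det\Q$ by at least $9/8$. Also $1\le\det\Q\le(1+\sum_j\|\z_j\|_2^2)^{d+1}=N^{O(d)}$. By the choice of $H$, no instance ever reaches $2^H$ insertions. The time and space bounds now follow from Lemma~\ref{lem:scores}.

In an instance of level $\ell$, each flag is followed by a fresh coin of bias $2^{-\ell}$. The first $4\cdot2^{H+\ell}$ such coins contain fewer than $2^H$ successes with probability at most $\exp(-2^H)$. So with high probability each instance raises at most $4\cdot2^{H+\ell}$ flags, and contributes at most $32\kappa2^H$ to $\sum_is_i$. This gives the bound on the sum.

Finally, fix a row $i$ whose residual is nonzero at some grid point; the other rows always have mass zero. Among these points, fix the one $\x$ that minimizes $\nu_i(\x)$. Call the minimum $\nu\le n$, and let $\ell=\lceil\log_2(2\nu)\rceil$. In an instance of level $\ell$ for the class of $i$, imagine that a coin $\xi_j$ of bias $2^{-\ell}$ is drawn in advance for every row $j$ of the class. By Markov's inequality, with probability at least $1/2$,
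\[\sum_{j<i}\xi_j\min\{1,r_j^2/r_i^2\}<1,\qquad\text{and hence}\qquad\sum_{j<i}\xi_j\langle\z_j,\y\rangle^2<\langle\z_i,\y\rangle^2.\]
Only rows with $\xi_j=1$ are inserted. By \eqref{eq:scale}, we then have $\y^\top\Q\y\le2\langle\z_i,\y\rangle^2$ when row $i$ arrives. Cauchy--Schwarz gives
\[\z_i^\top\Q^{-1}\z_i\ge\frac{\langle\z_i,\y\rangle^2}{\y^\top\Q\y}\ge\frac12,\]
so $i$ is flagged. The coins of different instances are independent, so with high probability every such row is flagged at its level $\ell$. Then $s_i\ge8\kappa2^{-\ell}\ge2\kappa/\nu$. By Lemma~\ref{lem:nu} and the minimality of $\nu$, we get $m_i\le s_iZ$ at every grid point.
\end{proof}

\subsection{Simulating the Steps}
Fix a list and a query. Given a sequence of ideal draws $(j_1,E_1),(j_2,E_2),\ldots$, say that item $j_l$ \emph{rings} at time $E_1+\cdots+E_l$. The items then ring as independent Poisson processes whose rates are their masses. A list that is empty or returns $(\bot,\infty)$ has no further rings. Algorithm~\ref{alg:sgd} merges the rings of one list shared by all steps with those of a list used only in the current step.

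\begin{algorithm}[ht]
\caption{Gradient estimates for SGD with exact importance sampling}\label{alg:sgd}
\begin{algorithmic}[1]
\State $k\gets\lceil1/\eps\rceil+2$, and $K\gets\Theta(k+\log N)$, an integer with a sufficiently large constant.
\State \textbf{Pre-processing stage:}
\For{each arriving row $i$, with $s_i$ from Algorithm~\ref{alg:sens}}
\If{$TKs_i\ge1$} add the row to the list $\mathcal H$, with weight $\|\a_i\|_2$. \Comment{heavy row}
\Else\ make $\mathrm{Poisson}(2TKs_i)$ copies of the row, each of weight $\|\a_i\|_2/(Ks_i)$. \Comment{light row}
\State Add each copy to an independent uniform choice among the lists $\mathcal B_1,\ldots,\mathcal B_T$.
\EndIf
\EndFor
\State Build an independent instance of Theorem~\ref{thm:sampler} for each nonempty list.
\State \textbf{Step $t$, on query $\x_t$:}
\State Use $\Draw(\x_t,\psi)$ to generate the first $5K$ rings of $\mathcal H$ and $\mathcal B_t$ together, in order of time.
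\State Keep all rings from $\mathcal H$. Discard all rings of a copy in $\mathcal B_t$ after its first.
\State Keep the first ring of a copy of row $i$, at time $\theta$, with probability $\min\{1,\frac12e^{\lambda_i\theta}\}$, where $\lambda_i=\frac{m_i(\x_t)}{Ks_i}$.
\If{fewer than $k$ rings are kept} \Return $(\bot,0)$ \EndIf
\State Let $i_t$ be the row of the first kept ring, and $\Gamma_t$ the time of the $k$-th kept ring.
\State \Return $i_t$ and $\displaystyle\v_t=\frac{k-1}{n\Gamma_t}\cdot\frac{\nabla f_{i_t}(\x_t)}{\|\nabla f_{i_t}(\x_t)\|_2}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Fix bounds $s_i$ as in Lemma~\ref{lem:sens} and a query $\x_t$ with $Z>0$, and suppose that all draws are ideal. Over the randomness of $\mathcal B_t$ and of step $t$, the pair $(i_t,\Gamma_t)$ can be coupled to equal, with high probability, a pair $(I,\Gamma)$ of independent variables with $\Pr[I=i]=m_i/Z$ and with $\Gamma$ gamma distributed of shape $k$ and rate $Z$.
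\end{lemma}
\begin{proof}
The numbers $n_i$ of copies of the light rows in $\mathcal B_t$ are independent Poisson variables with means $2Ks_i$. Each copy of row $i$ rings at rate $\lambda_i$, and $\lambda_i\le Z/K$ because $m_i\le s_iZ$. For the moment, ignore the limit of $5K$ rings. By the marking theorem, the first rings of the copies of row $i$ form a Poisson process whose intensity at time $\theta$ is
\[2Ks_i\cdot\lambda_ie^{-\lambda_i\theta}=2m_ie^{-\lambda_i\theta}.\]
Let $\theta^*=K/(2Z)$. For $\theta\le\theta^*$ we have $\frac12e^{\lambda_i\theta}\le\frac12e^{1/2}<1$, so the kept rings of row $i$ have intensity exactly $m_i$. The same holds for heavy rows. Thus on $[0,\theta^*]$ the kept rings of all $n$ rows are independent Poisson processes with rates $m_i$.

Continue these processes independently beyond $\theta^*$ at the same rates. Their union is a Poisson process of rate $Z$ whose points carry independent labels with distribution $m_i/Z$. Let $I$ be its first label and $\Gamma$ the time of its $k$-th point. This pair has the stated distribution. It equals $(i_t,\Gamma_t)$ provided that $[0,\theta^*]$ contains at least $k$ kept rings and at most $5K$ rings in all.

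The number of kept rings in this interval is Poisson with mean $K/2\ge2k$, so the first condition fails with probability $e^{-\Omega(K)}$. For the second, let $Y=\sum_in_i\lambda_i$ be the total rate of $\mathcal B_t$. Since $K\lambda_i/Z\le1$ and $e^x-1\le(e-1)x$ on $[0,1]$,
\[\E\,e^{KY/Z}=\exp\Big(\sum_{i\text{ light}}2Ks_i\big(e^{K\lambda_i/Z}-1\big)\Big)\le\exp\Big(2(e-1)K\sum_i\frac{m_i}Z\Big)\le e^{3.5K}.\]
Hence $\Pr[Y>4Z]\le e^{-K/2}$. Given a list with $Y\le4Z$, the number of rings of $\mathcal H$ and $\mathcal B_t$ in $[0,\theta^*]$ is Poisson with mean at most $5Z\theta^*=2.5K$. It exceeds $5K$ with probability $e^{-\Omega(K)}$.
\end{proof}

\thmmain*
\begin{proof}
We analyze Algorithm~\ref{alg:sgd}, conditioned on bounds $s_i$ that satisfy Lemma~\ref{lem:sens}.

\emph{Resources.} There are at most $TK\sum_is_i=\tO(Td/\eps)$ heavy rows. The number of copies is Poisson with mean at most $2TK\sum_is_i$, so with high probability it is also $\tO(Td/\eps)$. Each item has at most $d_0+1$ nonzero entries, and Theorem~\ref{thm:sampler} and Lemma~\ref{lem:sens} give the space bound. The number of copies of a single light row is Poisson with mean less than $2$, so with high probability it is $O(\log N)$ for every row. The lists then have $\tO(\nnz(\A))$ nonzero entries in total. We keep only the nonempty lists, in a search tree, which gives the pre-processing time. A step makes at most $5K+2$ calls to $\Draw$ and takes $\tO(d/\eps)$ time. To make these bounds hold always, abort if one is exceeded. This happens with inverse polynomial probability, so we may analyze the algorithm without aborts.

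\emph{Distribution.} Condition on the lists and replace the samplers by ideal draws, one sampler at a time. In each replacement, the user and the rest of the algorithm act as the adaptive caller in Theorem~\ref{thm:sampler}. Now remove the conditioning on the lists. By Poisson splitting, $\mathcal B_1,\ldots,\mathcal B_T$ are independent. The list $\mathcal B_t$ is not used before step $t$, so it is independent of $\x_t$ and of the earlier answers. Lemma~\ref{lem:step} therefore applies conditionally on them. If $Z(\x_t)=0$, nothing rings and the answer is $(\bot,0)$. Adding up the $O(T)$ errors, the interaction is within distance $N^{-c}$ of one in which every step with $Z(\x_t)>0$ uses a fresh pair $(I,\Gamma)$ from that lemma.

\emph{Moments.} A gamma variable of shape $k$ and rate $Z$ has $\E[\Gamma^{-1}]=Z/(k-1)$ and $\E[\Gamma^{-2}]=Z^2/((k-1)(k-2))$. Since $I$ and $\Gamma$ are independent,
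\[\E[\v_t]=\frac Zn\sum_{i:\,m_i>0}\frac{m_i}Z\cdot\frac{\nabla f_i(\x_t)}{m_i}=\nabla F(\x_t),\qquad\E\|\v_t\|_2^2=\frac{k-1}{k-2}\cdot\frac{Z^2}{n^2}\le(1+\eps)S_\opt(\x_t).\qedhere\]
\end{proof}

\paragraph{Removing the additive term.}
Suppose $T\ge d^{\omega-2}$, and buffer the first $Td^2$ nonzero entries before starting Algorithm~\ref{alg:sens}. If the stream ends before the buffer fills, declare all rows heavy, so that no sensitivities are needed. Otherwise $d^\omega\le Td^2\le\nnz(\A)$. In both cases the pre-processing time is $\tO(\nnz(\A))$ and the space is $\tO(Td^2/\eps)$.

\section{Space Lower Bounds}\label{sec:lower}
In each argument we decode information from the memory state at the end of the pass, restarting from that state for each new query point. We use the following standard consequence of Fano's inequality.

\begin{lemma}\label{lem:fano}
Suppose that $L$ independent uniform bits can be guessed from a message and independent randomness, with average error probability at most $1/3$ per bit. Then the message has $\Omega(L)$ bits.
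\end{lemma}
\begin{proof}
Let $H_2$ be the binary entropy function. By subadditivity, Fano's inequality, and concavity, the entropy of the bits given the message and the randomness is at most $LH_2(1/3)$. So the message has entropy at least $(1-H_2(1/3))L$.
\end{proof}

A nonlinear $\psi\in\mathcal P$ is odd, so it has a breakpoint $\tau>0$, where its slope jumps by some $\Delta\ne0$. Fix a rational $\gamma\in(0,\tau)$ such that $[\tau-\gamma,\tau+\gamma]$ contains no other breakpoint. On this interval, $\psi(r)$ is an affine function plus $\Delta\max\{r-\tau,0\}$. So for $\eta>0$ and an integer $j$ with $(|j|+1)\eta\le\gamma$,
\begin{equation}\label{eq:diff}
\psi(\tau+\eta(j-1))-2\psi(\tau+\eta j)+\psi(\tau+\eta(j+1))=\eta\Delta\cdot\mathbf 1[j=0].
\end{equation}
All instances and queries below lie on a grid with $U=\poly(n)$.

\thmlower*
\begin{proof}
\emph{Part (a).} Let $h$ be the largest integer with $h^42^h\le c_0T$, for a small constant $c_0$ depending on $\psi$ and $C$. Then $2^h=\Theta(T/\log^4T)$ and $h+1\le\log_2T$. Divide the coordinates into $B=\lfloor d/(2h+2)\rfloor\ge1$ blocks of size $h+1$ and $D\ge d/2$ remaining \emph{payload} coordinates.

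For each $g\in\{1,\ldots,B\}$ and $u\in\{0,1\}^h$, the stream has a row with label $0$. The row equals $(1,u)$ on block $g$, zero on the other blocks, and an independent uniform vector $\cc_{g,u}\in\{\pm1\}^D$ on the payload. Thus $n=B2^h\le Td$.

Let $\eta=\gamma/(h+1)$. For $y\in\{0,1\}^h$ and $j\in\{-1,\ldots,h+1\}$, consider the query that equals $(\tau-\eta j,\eta y)$ on block $g$ and zero elsewhere. Row $(g,u)$ has residual $\tau+\eta(\langle u,y\rangle-j)$, and the rows of the other blocks have residual $0$. So $Z=O(2^h\sqrt d)$, and the payload part of $n\nabla F$ is
\[\V_{g,y,j}=\sum_u\psi\big(\tau+\eta(\langle u,y\rangle-j)\big)\,\cc_{g,u}.\]
By \eqref{eq:diff}, these vectors determine the Hadamard transform of the payloads:
\begin{equation}\label{eq:hadamard}
\sum_u(-1)^{\langle u,y\rangle}\cc_{g,u}=\frac1{\eta\Delta}\sum_{j=0}^h(-1)^j\big(\V_{g,y,j-1}-2\V_{g,y,j}+\V_{g,y,j+1}\big).
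\end{equation}

For a sequence with the conditional moments in the definition of an oracle, $\frac nT\sum_t\v_t$ estimates $n\nabla F$ with mean squared error at most $CZ^2/T$. By Markov's inequality, and allowing for the total variation error, the oracle estimates a given $\V_{g,y,j}$ within Euclidean distance $\delta=O(2^h\sqrt{d/T})$ with probability at least $0.8$.

Run $O(h)$ independent copies of the oracle on the stream. For each query, select an estimate that is within $2\delta$ of more than half of the estimates. If more than half have error at most $\delta$, then such an estimate exists and has error at most $3\delta$. By Chernoff and union bounds, for each fixed $g$ this holds for all $2^h(h+3)$ pairs $(y,j)$ with probability at least $0.99$.

In that case \eqref{eq:hadamard} gives each value of the transform within distance $O(h^2\delta)$. Invert the transform. By Parseval's identity, the total squared error over all $\cc_{g,u}$ with this $g$ equals the average squared error of the transform values, which is
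\[O(h^4\delta^2)=O(h^44^hd/T)\le2^hD/100\]
for small enough $c_0$. Each wrong sign contributes at least $1$ to this error, so taking signs recovers at least $99\%$ of the payload bits of block $g$. Overall, the average error probability per bit is at most $0.02$. By Lemma~\ref{lem:fano}, the $O(h)$ memory states together have $\Omega(B2^hD)=\Omega(Td^2/\log^5T)$ bits, which proves (a).

\emph{Part (b).} We first find rationals $\alpha,\beta$ such that $\psi(\alpha j-\beta)$ is zero for $j=0,1,2$ and nonzero for $j=3$. Suppose $\psi$ vanishes on a ray $[\rho,\infty)$ with $\rho>0$ rational. Choose a rational $r_0>0$ with $\psi(r_0)>0$, and let $\alpha j-\beta=r_0+\rho(3-j)$. If there is no such ray, $\psi$ has a largest zero $\rho>0$. It is a breakpoint because $\psi\ge0$ near it, so it is rational. In this case let $\alpha j-\beta=\rho(j-1)$.

Encode $\binom d3$ bits as a family of triples of coordinates. For each triple $S$ in the family, the stream has the row $\alpha\mathbf 1_S$ with label $\beta$. For each other triple it has a zero row. At the query $\x=\mathbf 1_{S'}$, the row of $S$ has residual $\alpha|S\cap S'|-\beta$, so its gradient is nonzero exactly when $S=S'$.

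Consider a sequence with the required conditional moments. If $S'$ is not in the family, then $S_\opt=0$ and all $\v_t$ are zero. If it is, then $S_\opt=\|\nabla F\|_2^2>0$. The inequality $\|\E\v\|_2^2\le\Pr[\v\ne0]\cdot\E\|\v\|_2^2$ shows that each $\v_t$ is then nonzero with conditional probability at least $1/C$. So $\lceil3C\rceil$ answers of the oracle decide membership with error at most $e^{-3}+0.1<1/3$. Apply Lemma~\ref{lem:fano}.

\emph{Part (c).} Let $\eta=\gamma/(2n)$, and encode bits $\beta_1,\ldots,\beta_n$ by $a_i=1$ and $b_i=\eta(2i+\beta_i)$. At a query $x_j=\tau+\eta j$ with $1\le j\le2n+1$, all residuals lie in $[\tau-\gamma,\tau+\gamma]$. All gradients are then nonnegative, so $\sigma^2_\opt=0$, and the oracle must return $F'(x_j)$ exactly with probability at least $0.9$. By \eqref{eq:diff},
\[F'(x_{2i-1})-2F'(x_{2i})+F'(x_{2i+1})=\frac{\eta\Delta}n\,\mathbf 1[\beta_i=0].\]
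Thus each bit is recovered with probability at least $0.7$, and Lemma~\ref{lem:fano} applies.
\end{proof}

\appendix
\section{Second-Order Optimization}\label{sec:hess}
The Hessian of $f_i$ is $M''(r_i)\,\a_i\a_i^\top$, and its Frobenius norm is $|M''(r_i)|\,\|\a_i\|_2^2$. This is again a weight times a function of the residual, so our algorithm applies.

\begin{corollary}
Suppose $M''=c_0+\chi$, where $c_0\ge0$ is a constant and $\chi$ is a fixed nonnegative admissible function with $\chi(1)>0$. Then Theorem~\ref{thm:main} holds with Hessians in place of gradients and the Frobenius norm in place of the Euclidean norm. Each estimate is a rank-one matrix, returned in factored form.
\end{corollary}
\begin{proof}
The sampling analysis in Sections~\ref{sec:sampler} and~\ref{sec:sgd} needs only that the weights lie in $[1/\poly(N),\poly(N)]$. Run the algorithm with $\chi$ in place of $\psi$, and give row $i$ weight $\|\a_i\|_2^2$. If $c_0>0$, follow the row with an item $(\mathbf 0,-1)$, whose residual is always $1$. Give this item weight $c_0\|\a_i\|_2^2/\chi(1)$, and attach $\a_i$ to it whenever it is stored. The items of row $i$ then have total mass $\|\nabla^2f_i(\x)\|_F$. When an item of row $i$ is sampled, return
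\[\frac{k-1}{n\Gamma_t}\cdot\frac{\a_i\a_i^\top}{\|\a_i\|_2^2}.\]
The resource bounds and the moment computation are unchanged.
\end{proof}

The corollary covers $M(r)=|r|^p$ for $2<p\le4$. It also covers every quartic polynomial that is even and nondecreasing in $|r|$, since the coefficients of $r^2$ and $r^4$ are then nonnegative. For these quartic losses, \cite[Appendix A]{MWZ22} uses $\tO(nd^4+Td^4)$ pre-processing time and $\tO(Td^4)$ space. For constant $\eps$, our bounds are $\tO(\nnz(\A)+d^\omega)$ and $\tO(Td^2)$.

\end{document}
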